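# Maximizing Gaussian probability functions of jointly convex systems: optimal oracle exponents, below those of a single evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many calls to a constraint function $g$ are needed to maximize $\varphi(x)=\mathbb P(g(x,\xi)\le 0)$ over a convex body in $\mathbb R^n$ to accuracy $\varepsilon$. The function $g$ is jointly convex and negative at the mean of $\xi$, and the optimal probability is at least $2/3$. The vector $\xi\in\mathbb R^m$, $m\ge2$, is Gaussian, or more generally has a smooth, symmetric, well-conditioned log-concave density. No smoothness of $g$ and no growth of $\varphi$ around its maximizers is assumed. For fixed $m$, the randomized complexity is $\varepsilon^{-(m-1)/(m+1)}$, up to factors polynomial in $n$ and $\log(1/\varepsilon)$. This exponent is strictly smaller than the exponent $2(m-1)/(m+3)$ needed to evaluate $\varphi$ at a single point. The latter is also shown to be the exact exponent of chance-constrained programming with a prescribed level $p\ge2/3$. For arbitrary $m$, maximization takes $1/\varepsilon$ calls, up to a factor polynomial in the dimensions, the conditioning and $\log(1/\varepsilon)$. The proofs rest on an inequality bounding the variance of spherical-radial derivative estimates, along adaptively chosen rays, by the curvature of $-\log\varphi$.

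**Keywords:** Stochastic programming, Probability functions, Spherical-radial decomposition, Oracle complexity, Cutting planes

**MSC Classification:** 90C15, 90C60, 65C05, 52A40

## 1 Introduction

A decision taken under uncertainty is often judged by the probability that it satisfies a random inequality. For a decision $x$ in a set $X\subset\mathbb R^n$ and a random vector $\xi\in\mathbb R^m$, this is the probability function

$$\varphi(x):=\mathbb P(g(x,\xi)\le0).$$

Since $g$ may be a maximum of several functions, systems of inequalities are included. The two basic optimization problems are the chance-constrained program

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad\varphi(x)\ge p\tag{1}$$

and probability maximization,

$$\varphi^*:=\max_{x\in X}\varphi(x).\tag{2}$$

Solving (2) on the sublevel sets of $f$ yields the decisions on the efficient frontier between cost and reliability [6]. If $g$ is jointly convex and $\xi$ is log-concave, then $\log\varphi$ is concave [2], and both problems are convex.

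When $g$ is the output of a simulation or of another optimization problem, the main expense is the number of calls to $g$. With this motivation, van Ackooij, Morales-Poblete, Pérez-Aros and Villacís [1] replace $g$ by lower models, such as cutting-plane models. They compute the resulting probabilities by the spherical-radial decomposition [3, 4] and give conditions for the convergence of values, subgradients and solutions. Their results contain no rates, and they propose the adaptive selection of cuts as a subject for further research. This raises the question of how few calls the best adaptive method needs.

The usual guarantees for sample averages require a number of scenarios of order $\varepsilon^{-2}$ [5]. Stochastic approximation schemes for (2) are studied in [6, 7]. The spherical-radial decomposition reduces the variance of value estimates, although this gain can fade in high dimension [8]. In fixed dimension, convexity permits faster integration [10]. The closest result is due to Cornelissen, Apers and Gribling [9]. They show that estimating the volume of a convex body in $\mathbb R^m$ from membership queries has exponent $(m-1)/2$ for deterministic algorithms and $2(m-1)/(m+3)$ for randomized ones. An optimization method that relies on $\varepsilon$-accurate values cannot improve on these exponents.

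In this work we show that (2) can be solved without such values, and at a strictly smaller cost. We assume that $g$ is jointly convex, that $g(x,\mathbb E\xi)<0$ on $X$, and that $\varphi^*\ge2/3$. The law of $\xi$ is Gaussian, or belongs to the larger class (A1) below. For fixed $m\ge2$, and up to factors polynomial in $n$ and $\log(1/\varepsilon)$, the number of calls is $\varepsilon^{-a}$ with the following exponents.

| Task | Exponent $a$ | $m=2$ |
|---|---|---|
| Problem (2), randomized | $(m-1)/(m+1)$ | $1/3$ |
| One value $\varphi(x)\ge2/3$, randomized | $2(m-1)/(m+3)$ | $2/5$ |
| Problem (1) with $p\in[2/3,1)$, randomized | $2(m-1)/(m+3)$ | $2/5$ |
| Problem (2), deterministic | at least $(m-1)/2$ | at least $1/2$ |

The first line is the main result (Theorems 9 and 12). The second is the counterpart of [9] for $\varphi$, included for comparison and for use in the third. The upper bounds use only the sign of $g$. The lower bounds allow values and subgradients at arbitrary points, so they apply to every rule for selecting cuts. We also obtain a bound of order $1/\varepsilon$ for (2), up to logarithms, with polynomial dependence on both dimensions. Throughout, we count calls to $g$ and not arithmetic operations.

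The explanation is that noise in the derivative forces curvature. If different rays disagree about the derivative of $\varphi$, then $\log\varphi$ is strongly concave, and an error in the derivative costs little in objective value. This resembles the Bernstein condition behind fast rates in statistics [17], except that here it follows from joint convexity.

Several tools are borrowed. The second variation argument follows Ball, Barthe and Naor [11] and Kolesnikov and Milman [12], and the trace estimate is of the kind used in [12, 13]. The adaptive partition is of Birman–Solomyak type [14]. The outer method combines centre-of-gravity cuts (see [16]) with finite differences at a random point, as in [15].

Section 2 fixes the model. Section 3 proves the variance inequality, and Section 4 turns it into algorithms. Section 5 gives the lower bounds.

## 2 Notation, background, oracle model

### 2.1 Notation and standing assumptions

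We write $\|\cdot\|$ for the Euclidean norm (the Frobenius norm for matrices), $\mathbb B$ for the closed unit ball, and $\sigma$ for the uniform probability on $\mathbb S^{m-1}$. A convex body is a compact convex set with nonempty interior. Let $m\ge2$, let $X\subset\mathbb R^n$ be a convex body, and let $\mu$ be the law of $\xi$. Our assumptions are the following.

- **(A1)** The density of $\xi$ is $f_\xi=\exp(-V)$, where $V$ is even, of class $C^\infty$, and $\kappa^{-1}I\preceq\nabla^2V\preceq I$ for some $\kappa\geq1$.
- **(A2)** The function $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is convex, and $g(x,0)<0$ for all $x\in X$.
- **(A3)** $\varphi^*\ge2/3$.

After an affine change of variables, every nondegenerate Gaussian vector satisfies (A1) with $\kappa=1$. Assumption (A1) is in force throughout. The maximum in (2) is attained, since $\varphi$ is upper semicontinuous by Fatou's lemma.

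The letters $c,C$ denote positive constants depending only on $m$ and $\kappa$, and $C_0$ denotes an absolute constant. Their values may change from line to line.

An algorithm knows $X$, $\mu$, and, for (1), also $f$ and $p$. A *sign query* at $(x,z)$ tells it whether $g(x,z)\le0$. A *first-order query* returns $g(x,z)$ and some element of $\partial g(x,z)$, that is, a cutting plane.

### 2.2 Probability functions along rays

Following [1, 4], define for $r\ge0$ and $v\in\mathbb S^{m-1}$

$$\theta(r,v):=|\mathbb S^{m-1}|\,r^{m-1}f_\xi(rv),\qquad\Theta(r,v):=\int_0^r\theta(s,v)\,ds,\qquad w(v):=\Theta(\infty,v).$$

Thus $w\,d\sigma$ is the law of $\xi/\|\xi\|$.

Let $K$ be a convex body with $0$ in its interior. Its radial function is $\rho(v):=\max\{r:rv\in K\}$, and its gauge is the convex function $u(y):=\|y\|/\rho(y/\|y\|)$. The spherical-radial decomposition reads

$$\mu(K)=\int e(v)\,d\sigma(v),\qquad e(v):=\Theta(\rho(v),v).\tag{3}$$

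Functions of $v$ are extended to $\mathbb R^m\setminus\{0\}$ as functions of $y/\|y\|$. If $r\mathbb B\subset K$, then $u$ is $(1/r)$-Lipschitz.

**Proposition 1.** *The following hold.*

*a) For convex sets $A,B$ and $t\in(0,1)$, $\mu((1-t)A+tB)\ge\mu(A)^{1-t}\mu(B)^t$ and $\mu(tA)\ge t^m\mu(A)$.*

*b) $(2\pi\kappa)^{-m/2}\exp(-\|z\|^2/2)\le f_\xi(z)\le(2\pi)^{-m/2}\exp(-\|z\|^2/(2\kappa))$, and $\mathbb E\|\xi\|^2\le m\kappa$.*

*c) $r\,\partial_r\theta\le(m-1)\theta$, $\;r\theta\le mw$, and $(1+r)^7\theta\le C$.*

*d) A closed convex set of measure at least $3/5$ contains $\frac14\mathbb B$.*

*Proof.* The first inequality in a) is Prékopa's theorem [2]. Since $\nabla V(0)=0$, the density decreases along rays. This gives the second inequality in a) and the first two in c).

Next, $\|z\|^2/(2\kappa)\le V(z)-V(0)\le\|z\|^2/2$. Together with $\int f_\xi=1$, this gives the density bounds, and hence the last inequality in c). The moment bound follows from $\|z\|^2\le\kappa\langle z,\nabla V(z)\rangle$ and $\mathbb E\langle\xi,\nabla V(\xi)\rangle=m$.

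For d), the bound $\nabla^2V\preceq I$ shows in the same way that the conditional density on any line is at most $(2\pi)^{-1/2}<2/5$. One-dimensional marginals inherit this bound and are symmetric. Hence $\mu\{z:\langle a,z\rangle\le1/4\}<3/5$ for every unit vector $a$, and d) follows by separation. □

### 2.3 Admissible families and their smooth approximations

**Definition 1.** Let $Y\subset\mathbb R^k$ be a convex body and let $R\ge1$. Let $G$ be a finite convex function on $\mathbb R^k\times\mathbb R^m$, and put $K_x:=\{z:G(x,z)\le0\}$. Suppose that $G(x,0)<0$ and $K_x\subset R\mathbb B$ for all $x\in Y$. The family $(K_x)_{x\in Y}$ is

- *admissible* if $\mu(K_x)\ge3/5$ for all $x\in Y$;
- *smooth* if $G$ is $C^\infty$ and $\frac15\mathbb B\subset K_x$ for all $x\in Y$.

For such a family we write $\rho(x,v)$, $u(x,y)$ and $e(x,v)$ for the objects attached to $K_x$, and we set

$$\psi(x):=\mu(K_x),\qquad\Phi(x):=-\log\psi(x).$$

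Joint convexity gives

$$K_{(1-t)x+tx'}\supset(1-t)K_x+tK_{x'}.\tag{4}$$

Consequently $\rho(\cdot,v)$ is concave and $\Phi$ is convex. In a smooth family, $\langle\nabla_zG,z\rangle\ge-G(x,0)>0$ on $\partial K_x$. Hence $\partial K_x$, $\rho$ and $\psi$ are $C^\infty$.

**Lemma 2.** *For every admissible family $(K_x)$ there are smooth families $(K_x^j)$ and numbers $\delta_j\to0$ such that $(1-\delta_j)K_x\subset K_x^j\subset K_x$ for all $x\in Y$.*

*Proof.* Convolve $G$ with even mollifiers. This gives smooth convex functions $G_j\ge G$ converging to $G$ locally uniformly. For $z\in K_x$ and $\delta\in(0,1)$ we have $G(x,(1-\delta)z)\le\delta\max_YG(\cdot,0)<0$. The inclusions follow for large $j$, and Proposition 1 d) then gives $\frac15\mathbb B\subset K^j_x$. □

## 3 Curvature and the accuracy of first-order information

In this section the parameter is a scalar $t\in Y=[-\frac12,\frac12]$. Dots denote derivatives in $t$, and $\theta$ is evaluated at $(\rho(t,v),v)$.

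### 3.1 Curvature controls the motion of the boundary

**Proposition 3.** *For a smooth family and $|t|<1/2$,*

$$\int\theta\,\frac{\dot\rho^2}{\rho}\,d\sigma\le25m\kappa\,\ddot\Phi,\qquad\int\theta\,|\ddot\rho|\,d\sigma\le25m^2\kappa\,\ddot\Phi.\tag{5}$$

*Proof.* The argument is local in $t$, so we work at $t=0$. Write $K=K_0$ and $q=\dot\rho/\rho$, and let $\nu$ be the outer unit normal. Polar coordinates give, for any continuous $F$ on $\partial K$,

$$\int_{\partial K}F\,\langle z,\nu\rangle f_\xi\,dS=\int F(\rho v)\,\rho\theta\,d\sigma.\tag{6}$$

In particular, $\dot\psi=\int\theta\dot\rho\,d\sigma=\int_{\partial K}q\langle z,\nu\rangle f_\xi\,dS$. This is the compatibility condition for the Neumann problem

$$\Delta U-\langle\nabla V,\nabla U\rangle=\dot\psi/\psi\ \text{ in }K,\qquad\partial_\nu U=q\langle z,\nu\rangle\ \text{ on }\partial K.$$

The domain and the data are smooth, so classical elliptic theory provides a solution $U$ that is smooth up to the boundary. Put

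$$\mathcal Q:=\|\nabla^2U\|^2+\langle\nabla^2V\,\nabla U,\nabla U\rangle.$$

We proceed in three claims.

*Claim 1: $\int_K\mathcal Q\,d\mu\le\ddot\Phi(0)$.*

Let $T_t(z):=z+t\nabla U(z)$. Differentiating $G(t,\rho(t,v)v)=0$ and using the boundary condition gives $\partial_tG+\langle\nabla_zG,\nabla U\rangle=0$ on $\partial K$. By joint convexity,

$$G(t,T_t(z))\ge0\qquad\text{for }z\in\partial K.$$

For small $|t|$, the map $T_t$ is a diffeomorphism of $K$ onto a compact set containing $0$, whose boundary is $T_t(\partial K)$. The connected set $\{G(t,\cdot)<0\}$ contains $0$ and misses this boundary. Hence $K_t\subset T_t(K)$, and

$$\begin{aligned}\psi(t)&\le\int_K\det(I+t\nabla^2U)\exp\big(-V(z+t\nabla U)\big)\,dz\\&=\int_K\exp\Big(t\,\frac{\dot\psi(0)}{\psi(0)}-\frac{t^2}2\mathcal Q+O(|t|^3)\Big)d\mu.\end{aligned}$$

Take logarithms. The two sides agree to first order at $t=0$, so $\ddot\Phi(0)\ge\psi(0)^{-1}\int_K\mathcal Q\,d\mu$. Since $\psi(0)\le1$, the claim follows.

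*Claim 2: the first inequality in (5) holds.*

By the divergence theorem,

$$\int_{\partial K}\|\nabla U\|^2\langle z,\nu\rangle f_\xi\,dS=\int_K\Big[(m-\langle z,\nabla V\rangle)\|\nabla U\|^2+2\langle\nabla^2U\,\nabla U,z\rangle\Big]d\mu.$$

We have $\langle z,\nabla V\rangle\ge\|z\|^2/\kappa$ and

$$2\langle\nabla^2U\,\nabla U,z\rangle\le\kappa^{-1}\|z\|^2\|\nabla U\|^2+\kappa\|\nabla^2U\|^2.$$

The bracket is therefore at most $m\|\nabla U\|^2+\kappa\|\nabla^2U\|^2\le m\kappa\mathcal Q$. On $\partial K$ we have $\langle z,\nu\rangle\ge1/5$, so $\|\nabla U\|^2\ge q^2/25$. Now apply (6) and Claim 1.

*Claim 3: the second inequality in (5) holds.*

Differentiating (3) twice gives $\ddot\psi=\int(\theta\ddot\rho+\partial_r\theta\,\dot\rho^2)\,d\sigma$. Moreover $\ddot\rho\le0$ and $-\ddot\psi\le\psi\ddot\Phi\le\ddot\Phi$. By Proposition 1 c),

$$\int\theta|\ddot\rho|\,d\sigma\le\ddot\Phi+(m-1)\int\theta\frac{\dot\rho^2}\rho\,d\sigma\le25m^2\kappa\,\ddot\Phi.\qquad\square$$

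Set $H:=\theta\,(|\ddot\rho|+\dot\rho^2/\rho)$, so that $\int H\,d\sigma\le C\ddot\Phi$. Joint convexity also limits how quickly the derivative $\dot e=\theta\dot\rho$ can change from one ray to another. We write $\partial_k$ for the derivative in the variable $y\in\mathbb R^m$ along a vector $k$.

**Lemma 4.** *For a smooth family, $|t|<1/2$, $\|y\|\ge1$ and $k\in\mathbb R^m$,*

$$(\partial_k\dot e)^2\le C\,H\,\big(\partial_k^2u+\|k\|^2\big).$$

*Proof.* The sublevel sets $\{(t,y):y\in\lambda K_t\}$ of $u$ are convex. Hence $u$ has no strict local maximum along any line. Its second derivative is therefore nonnegative in every direction in which its first derivative vanishes.

Let $a\in\mathbb R$ and $b:=-(a\dot u+\partial_ku)/u$. By homogeneity,

$$\langle\nabla_yu,y\rangle=u,\qquad\langle\nabla_y\dot u,y\rangle=\dot u,\qquad\nabla_y^2u\,y=0.$$

Thus the first derivative of $u$ in the direction $(a,k+by)$ vanishes, and the second derivative gives

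$$a^2\Big(\ddot u-\frac{2\dot u^2}u\Big)+2a\Big(\partial_k\dot u-\frac{\dot u\,\partial_ku}u\Big)+\partial_k^2u\ge0.$$

With $u=\|y\|/\rho$ and $q=\dot\rho/\rho$, the two brackets equal $u|\ddot\rho|/\rho$ and $-u\,\partial_kq$. Since $a$ is arbitrary and $u\rho=\|y\|\ge1$,

$$(\partial_kq)^2\le|\ddot\rho|\,\partial_k^2u.\tag{7}$$

Now write $\dot e=\omega q$, where $\omega:=\rho\theta=|\mathbb S^{m-1}|\,\|z\|^mf_\xi(z)$ and $z=y/u$. As $u$ is $5$-Lipschitz in $y$, we have $\|\partial_kz\|\le(\rho+5\rho^2)\|k\|$. As $\|\nabla V(z)\|\le\|z\|=\rho$, it follows that

$$|\partial_k\omega|\le\omega\,(m+\rho^2)(1+5\rho)\|k\|.$$

Proposition 1 c) and (7) then give

$$(q\,\partial_k\omega)^2\le C\theta\frac{\dot\rho^2}\rho\|k\|^2,\qquad(\omega\,\partial_kq)^2\le C\theta|\ddot\rho|\,\partial_k^2u.$$

The lemma follows from the product rule. □

### 3.2 Choosing the rays adaptively

Lemma 4 suggests using more rays where the gauge is far from affine. Put $d:=m-1$, and identify $\mathbb S^{m-1}$ radially with the boundary of $[-1,1]^m$. On each facet, $\sigma$ has a density between $c$ and $C$ with respect to $d$-dimensional Lebesgue measure.

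For a dyadic $d$-dimensional cube $Q$ in a facet, let $s_Q\le1$ be its side and $y_Q$ its centre. Let $3Q$ be the concentric cube of side $3s_Q$ in the same hyperplane. Points of $3Q$ satisfy $1\le\|y\|\le2\sqrt m$. Given a gauge $u$, define

$$a_Q:=\sum_{y\text{ vertex of }3Q}\big(u(y)-u(y_Q)\big).$$

Let $\ell_Q$ be any cutting plane of $u$ at $y_Q$. The function $u-\ell_Q$ is convex and nonnegative, and its values at the vertices of $3Q$ add up to $a_Q$. Therefore

$$0\le u-\ell_Q\le a_Q\quad\text{on }3Q.\tag{8}$$

So $a_Q$ bounds the local error of a single cut, and it can be computed from radial values alone.

> **Algorithm 1: adaptive partition of the directions**
>
> *Data:* a convex body $K$ with $\frac14\mathbb B\subset K\subset R\mathbb B$, known through sign queries, and $\tau\in(0,\frac14]$.
>
> 1. Divide the facets into cubes of side $1$.
> 2. For each unexamined cube $Q$, compute $u$ at $y_Q$ and at the vertices of $3Q$ to accuracy $2^{-m-1}\tau$, by bisection for $\rho$ in $[\frac14,R]$. This gives $\tilde a_Q$ with $|\tilde a_Q-a_Q|\le\tau/2$.
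> 3. If $s_Q^d(\tilde a_Q+s_Q^2)>\tau$, replace $Q$ by its $2^d$ dyadic children.
> 4. When all cubes have been examined, return the partition $\mathcal P$.

**Lemma 5.** *Algorithm 1 examines at most $C\tau^{-(m-1)/(m+1)}$ cubes, at a cost of $C\log(R/\tau)$ sign queries each. Every $Q\in\mathcal P$ satisfies $s_Q^d(a_Q+s_Q^2)\le2\tau$.*

*Proof.* Only the number of cubes needs an argument. Fix a facet, a dyadic side $s$, and a diagonal direction $b\in\{-1,1\}^d$ parallel to the facet. The centres of the cubes of side $s$ lie on at most $Cs^{1-d}$ lines parallel to $b$.

On one such line, write $\chi(\lambda):=u(y_0+\lambda sb)$, with the centres at integer values of $\lambda$. The function $\chi$ is convex and $Cs$-Lipschitz, and

$$\chi(j+\tfrac32)+\chi(j-\tfrac32)-2\chi(j)\le\tfrac32\big[\chi'_+(j+\tfrac32)-\chi'_+(j-\tfrac32)\big].$$

The right-hand sides telescope within each residue class of $j$ modulo $3$, so their sum is at most $Cs$. Each $a_Q$ is a sum of such second differences, one for each pair $\pm b$. Summing over lines, diagonals and facets gives

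$$\sum_{Q:\,s_Q=s}s^d(a_Q+s^2)\le Cs^2,$$

where the sum runs over all dyadic cubes of side $s$.

A cube that is split contributes more than $\tau/2$ to this sum. Hence at most $C\min\{s^{-d},s^2/\tau\}$ cubes of side $s$ are split. The sum of these bounds over dyadic $s$ consists of two geometric series, meeting at $s\asymp\tau^{1/(d+2)}$. It is at most $C\tau^{-d/(d+2)}$. □

### 3.3 The variance inequality

We now drop smoothness. For an admissible family and $0<h\le1/4$, put

$$Z(v):=\frac{e(h,v)-e(-h,v)}{2h},\qquad D:=\frac{\psi(h)-\psi(-h)}{2h},\qquad\Gamma:=\frac{\Phi'_+(h)-\Phi'_-(-h)}{2h}.$$

Thus $D=\int Z\,d\sigma$ is a difference quotient of the probability, and $\Gamma$ is the mean curvature of $\Phi$ on $[-h,h]$.

**Theorem 6.** *Let $(K_t)_{|t|\le1/2}$ be an admissible family.*

*a) If $v$ has law $w\,d\sigma$, then $Z(v)/w(v)$ has mean $D$ and second moment at most $25m^2\kappa\,\Gamma$.*

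*b) Let $\mathcal P$ be the output of Algorithm 1 for $K_0$ and $\tau$, and suppose $h\le\tau$. For each $Q\in\mathcal P$, draw $v_Q$ independently from $\sigma$ conditioned on $Q$. Then $\sum_Q\sigma(Q)Z(v_Q)$ has mean $D$, and*

$$\operatorname{Var}\Big(\sum_{Q\in\mathcal P}\sigma(Q)Z(v_Q)\Big)\le C\tau\,\Gamma.$$

In terms of a budget of $N$ rays, the variance in b) is at most $CN^{-(m+1)/(m-1)}\Gamma$.

*Proof.* Both estimators are unbiased by (3). Write $a_Q(t)$ for the quantity $a_Q$ attached to $K_t$.

*Claim 1: $s_Q^d(a_Q(t)+s_Q^2)\le C\tau$ for all $Q\in\mathcal P$ and $|t|\le h$.*

Since $0\in K_{\pm1/2}$, inclusion (4) gives $K_t\supset(1-2h)K_0$ and $K_0\supset(1-2h)K_t$. Hence $|u(t,y)-u(0,y)|\le4h\,u(0,y)\le C\tau$ on $3Q$. The claim follows from Lemma 5.

*Claim 2: for a smooth family, the bound in a) holds, and so does the bound in b) for any partition satisfying the conclusion of Claim 1.*

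We have $Z=\frac1{2h}\int_{-h}^h\dot e\,dt$ and $\Gamma=\frac1{2h}\int_{-h}^h\ddot\Phi\,dt$. By Jensen's inequality it suffices to prove the bounds at a fixed $t$, with $\dot e$ and $\ddot\Phi$ in place of $Z$ and $\Gamma$.

For a), Propositions 1 c) and 3 give

$$\int\frac{\theta^2\dot\rho^2}w\,d\sigma\le m\int\theta\frac{\dot\rho^2}\rho\,d\sigma\le25m^2\kappa\,\ddot\Phi.$$

For b), let $y,y'\in Q$ and $k:=y'-y$. The points $y'+k$ and $y-k$ belong to $3Q$. With $\tilde u:=u-\ell_Q$, convexity and (8) yield

$$\int_0^1\partial_k^2u(y+\lambda k)\,d\lambda=\partial_k\tilde u(y')-\partial_k\tilde u(y)\le\tilde u(y'+k)+\tilde u(y-k)\le2a_Q(t).$$

By Lemma 4 and the Cauchy–Schwarz inequality,

$$\big(\dot e(y')-\dot e(y)\big)^2\le C\big(a_Q(t)+s_Q^2\big)\int_0^1H\big((1-\lambda)y+\lambda y'\big)\,d\lambda.$$

For each $\lambda$, a change of variables in whichever of $y,y'$ has the larger coefficient gives

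$$\iint_{Q\times Q}H\big((1-\lambda)y+\lambda y'\big)\,dy\,dy'\le2^ds_Q^d\int_QH\,dy.$$

Therefore

$$\begin{aligned}\operatorname{Var}\Big(\sum_Q\sigma(Q)\dot e(v_Q)\Big)&=\frac12\sum_Q\iint_{Q\times Q}\big(\dot e(y')-\dot e(y)\big)^2d\sigma\,d\sigma\\&\le C\sum_Qs_Q^d\big(a_Q(t)+s_Q^2\big)\int_QH\,d\sigma\le C\tau\,\ddot\Phi,\end{aligned}$$

where the last step uses Proposition 3.

*Claim 3: the bounds hold for admissible families.*

Take the families $(K_t^j)$ of Lemma 2, keeping $\mathcal P$ fixed. Their radial functions converge uniformly. So they satisfy the conclusion of Claim 1 for large $j$, with a larger constant, and $Z_j\to Z$ uniformly. The convex functions $\Phi_j$ converge to $\Phi$ on $[-\frac12,\frac12]$, which implies

$$\limsup_j\Phi_j'(h)\le\Phi'_+(h),\qquad\liminf_j\Phi_j'(-h)\ge\Phi'_-(-h).$$

Thus $\limsup_j\Gamma_j\le\Gamma$, and Claim 2 passes to the limit. □

Define

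$$N(\tau):=\min\big\{C\tau^{-(m-1)/(m+1)},\ C_0m^2\kappa/\tau\big\}.$$

**Corollary 7.** *For $\tau\in(0,\frac14]$ there are a step $h\in(0,\tau]$, depending only on $\tau,m,\kappa$, and a randomized procedure with the following property. For every admissible family on $[-\frac12,\frac12]$, it uses at most $N(\tau)\log(mR/\tau)$ sign queries and returns $\hat D$ with*

$$\mathbb E(\hat D-D)^2\le\tau\Gamma+\tau^2.$$

*Proof.* Either use Theorem 6 b) with threshold and step both equal to $c\tau$, or take $h=\tau$ and average $\lceil50m^2\kappa/\tau\rceil$ independent copies of the estimator in a). In both cases the variance is at most $\tau\Gamma/2$.

On $r\ge1/4$, the function $\Theta(\cdot,v)$ is $C$-Lipschitz and $\Theta(\cdot,v)/w(v)$ is $4m$-Lipschitz. Locate the radii $\rho(\pm h,v)$ by bisection, to accuracy $ch\tau$ in the first case and $h\tau/(8m)$ in the second. This changes the estimator by at most $\tau/2$. Conclude with $(a+b)^2\le2a^2+2b^2$. □

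## 4 On the complexity of optimizing probability functions

### 4.1 On maximizing the probability

We first maximize $\psi$ for an admissible family over a convex body $Y\subset\mathbb R^n$. A convex body $P$ is *isotropic* if its uniform law has mean zero and identity covariance. This can always be arranged by an affine change of coordinates. We use two known facts about an isotropic body.

- $\mathbb B\subset P\subset(n+1)\mathbb B$ [18].
- Each one-dimensional marginal has density at most $1$ and gives mass at least $\exp(-1)$ to each side of the origin [19].

By the second fact, a cut $\langle a,y\rangle\ge-1/4$ with $\|a\|=1$ retains at most $9/10$ of the volume.

> **Algorithm 2: maximization without function values**
>
> *Data:* an admissible family over $Y$, and parameters $\eta,\tau>0$. Set $P=Y$ and $r=1/(16\sqrt n)$.
>
> 1. Choose affine coordinates in which $P$ is isotropic. Draw $x$ uniformly from $[-r,r]^n$.
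> 2. For each coordinate vector $\mathbf e_i$, apply Corollary 7 to $(K_{x+t\mathbf e_i})_{|t|\le1/2}$. Collect the results in a vector $\hat\gamma$.
> 3. If $\|\hat\gamma\|\le20\eta$, return $x$.
> 4. Replace $P$ by $\{y\in P:\langle\hat\gamma,y\rangle\ge-\|\hat\gamma\|/4\}$ and go to step 1.

**Proposition 8.** *Let $0<\delta\le1/100$ and $0<\beta\le1/3$. For suitable $\eta$ and $\tau$, with probability at least $1-\beta$, Algorithm 2 returns a point $x$ with $\psi(x)\ge\max_Y\psi-\delta$ after at most*

$$\big(n\beta^{-1}\log(1/\delta)\big)^{C_0}\,N(\delta)\log(mR)$$

*sign queries.*

*Proof.* Set

$$\eta=\frac\delta{105n},\qquad I=\lceil10n\log(1/\eta)\rceil+1,\qquad\beta'=\frac\beta{2nI},\qquad\vartheta=\frac1{200n^{3/2}},$$

$$A=\frac{\log(1+2/\eta)}{r\beta'},\qquad\tau=\frac{\eta\beta'\vartheta^2}{12A}.$$

Note that $A\ge1$ and that $0\le\Phi\le1$ on $Y$. All norms and gradients refer to the current coordinates. Almost surely $\Phi$ is differentiable at $x$, and we write $\gamma:=\nabla\psi(x)=-\psi(x)\nabla\Phi(x)$.

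*Claim 1: in each iteration, with conditional probability at least $1-2n\beta'$,*

$$\|\hat\gamma-\gamma\|\le\frac{\|\gamma\|+\eta}{100n}.\tag{9}$$

Fix $i$ and condition on the other coordinates of $x$. Let $\pi(s)$ be the right derivative of $\Phi$ along the $i$-th coordinate line, at the point whose $i$-th coordinate is $s$. It is nondecreasing. Since $0\le\Phi\le1$ on $\mathbb B$, we have $|\pi|\le2$ at points of $\frac12\mathbb B$.

Let $J(\zeta):=\int_0^\zeta(|s|+\eta)^{-1}ds$. Averaging over $x_i\in[-r,r]$ leaves only two boundary intervals of length $2h$, so

$$\mathbb E\big[J(\pi(x_i+h))-J(\pi(x_i-h))\big]\le\frac{2h}r\log(1+2/\eta).$$

By Markov's inequality, with probability at least $1-\beta'$ the bracket is at most $2hA\le1/2$.

On this event, $\log(|\zeta|+\eta)$ varies by at most $1/2$ as $\zeta$ runs from $\pi(x_i-h)$ to $\pi(x_i+h)$. With $b:=|\pi(x_i)|+\eta$, we obtain $\pi(x_i+h)-\pi(x_i-h)\le4hAb$. Almost surely $\pi$ is continuous at $x_i-h$, so this says that

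$$\Gamma\le2Ab.$$

Along the line, the derivative of $\psi$ is $-\psi\pi$ almost everywhere. Hence

$$|D-\gamma_i|\le2h\Gamma+2h|\pi(x_i)|\le6\tau Ab\le\vartheta b/2.$$

Given $x$, Corollary 7 and $\tau\le\eta\le b$ yield

$$\mathbb E(\hat\gamma_i-D)^2\le3A\tau b\le3A\tau b^2/\eta=\beta'(\vartheta b/2)^2.$$

Thus $|\hat\gamma_i-\gamma_i|\le\vartheta(|\partial_i\Phi(x)|+\eta)$ with probability at least $1-2\beta'$. A union bound over $i$, together with $\|\nabla\Phi(x)\|\le\frac53\|\gamma\|$, proves (9).

With probability at least $1-\beta$, inequality (9) holds in all of the first $I$ iterations that are carried out. Assume this from now on. Let $x^*$ maximize $\psi$, and put $S:=(1-\eta)x^*+\eta Y$. By convexity, $\Phi\le\Phi(x^*)+\eta$ on $S$.

*Claim 2: no cut removes a point of $S$.*

Suppose that $S\subset P$ and $\|\hat\gamma\|>20\eta$. Then (9) gives $\|\hat\gamma-\gamma\|\le\|\hat\gamma\|/(90n)$. For $y\in S$ we have

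$$\langle\nabla\Phi(x),y-x\rangle\le\Phi(y)-\Phi(x)\le\eta,$$

so $\langle\gamma,y-x\rangle\ge-\eta$. Since $\|y-x\|\le3n$ and $\|x\|\le1/16$,

$$\langle\hat\gamma,y\rangle\ge-\|\hat\gamma\|\Big(\frac1{20}+\frac1{30}+\frac1{16}\Big)\ge-\frac{\|\hat\gamma\|}4.$$

*Claim 3: the algorithm stops within $I$ iterations at a $\delta$-optimal point.*

We have $\operatorname{vol}S=\eta^n\operatorname{vol}Y$, and each cut removes at least a tenth of the current volume. By Claim 2, fewer than $I$ cuts are made. At termination, (9) gives $\|\gamma\|\le21\eta$, hence $\|\nabla\Phi(x)\|\le35\eta$. Since $x^*\in P$,

$$\psi(x^*)-\psi(x)\le\Phi(x)-\Phi(x^*)\le35\eta\cdot3n=\delta.$$

Finally, Corollary 7 is used at most $nI$ times. The query bound follows from $N(\tau)\le(\delta/\tau)N(\delta)$ and $\delta/\tau\le(n\beta^{-1}\log(1/\delta))^{C_0}$. □

In problem (2), $\varphi$ may be very small on most of $X$, and no good starting point is supplied. A continuation in the scale of the uncertainty deals with both difficulties.

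**Theorem 9.** *Assume (A1)–(A3). Let $0<\varepsilon\le1/100$ and $0<\beta\le1/3$. There is a randomized algorithm that, with probability at least $1-\beta$, returns $\hat x\in X$ with $\varphi(\hat x)\ge\varphi^*-\varepsilon$. It makes at most*

$$\big(mn\beta^{-1}\log(\kappa/\varepsilon)\big)^{C_0}\,\min\Big\{C\,\varepsilon^{-\frac{m-1}{m+1}},\ \frac\kappa\varepsilon\Big\}$$

*sign queries. Here $C_0$ is absolute and $C$ depends only on $m$ and $\kappa$.*

*Proof.* Let $A_x:=\{z:g(x,z)\le0\}$. These sets satisfy (4) and contain $0$ for $x\in X$. Let $x^*$ solve (2), and put

$$t=\frac1{40m(n+1)},\qquad T=\Big\lceil\frac1t\log\frac{2m}\varepsilon\Big\rceil,\qquad\delta=\frac\varepsilon{4T},\qquad R=\sqrt{m\kappa/\delta}.$$

By Proposition 1 b), $\mathbb P(\|\xi\|>R)\le\delta$. Define $\lambda_0=1/(n+1)$ and $\lambda_{k+1}=(1-t)\lambda_k+t$. We construct points $x_0,\dots,x_T\in X$ such that

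$$\mu(\lambda_k^{-1}A_{x_k})\ge\varphi^*-2k\delta.\tag{10}$$

Let $x_0$ be the centroid of $X$. The classical inclusion $x_0-X\subset n(X-x_0)$ shows that $x_0=\lambda_0x^*+(1-\lambda_0)x'$ for some $x'\in X$. Hence $A_{x_0}\supset\lambda_0A_{x^*}$, which gives (10) for $k=0$.

Suppose (10) holds for some $k<T$. Let $Y:=(1-t)x_k+tX$, and consider the sets

$$K_x:=\lambda_{k+1}^{-1}A_x\cap R\mathbb B,\qquad x\in Y.$$

They are defined by $G(x,z)=\max\{g(x,\lambda_{k+1}z),\|z\|-R\}$, so a sign query to $G$ costs one sign query to $g$.

Put $\zeta:=t/\lambda_{k+1}\le1/(40m)$. For $x=(1-t)x_k+ty$ with $y\in X$, inclusion (4) gives

$$\lambda_{k+1}^{-1}A_x\supset(1-\zeta)\,\lambda_k^{-1}A_{x_k}+\zeta A_y.\tag{11}$$

Since $0\in A_y$, Proposition 1 a) and (10) yield

$$\mu(K_x)\ge(1-\zeta)^m(\varphi^*-2k\delta)-\delta\ge\frac23-\frac1{40}-\varepsilon\ge\frac35.$$

So the family is admissible. Taking $y=x^*$ in (11) and using log-concavity gives $\max_{x\in Y}\mu(K_x)\ge\varphi^*-(2k+1)\delta$. Proposition 8, with failure probability $\beta/T$, now produces a point $x_{k+1}$ satisfying (10).

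At the end, $1-\lambda_T\le(1-t)^T\le\varepsilon/(2m)$. Therefore

$$\varphi(x_T)\ge\lambda_T^m\,(\varphi^*-2T\delta)\ge\varphi^*-\varepsilon.$$

Summing the costs of the $T$ stages gives the stated bound. If a stage exceeds its budget, we stop and return $x_0$. The bound then holds on every run, even when (A3) fails. □

### 4.2 On evaluation and on chance-constrained problems

The partition of Algorithm 1 also computes values, at the rate found for volumes in [9].

**Proposition 10.** *Assume (A1) and (A2), and let $x\in X$ satisfy $\varphi(x)\ge3/5$. For $0<\varepsilon\le1/100$ and $0<\beta\le1/3$, the value $\varphi(x)$ can be estimated to within $\varepsilon$, with probability at least $1-\beta$, using*

$$C\beta^{-1}\,\varepsilon^{-\frac{2(m-1)}{m+3}}\log\frac1{\beta\varepsilon}$$

*sign queries.*

*Proof.* Let $K:=A_x\cap R\mathbb B$ with $R=\sqrt{4m\kappa/\varepsilon}$. This changes the probability by at most $\varepsilon/4$, and $K\supset\frac14\mathbb B$. Run Algorithm 1 on $K$.

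On each $Q\in\mathcal P$, let $\hat u>0$ be the multilinear interpolant of the computed values at the vertices of $3Q$. This interpolation uses convex weights and reproduces affine functions. By (8), $|\hat u-u|\le a_Q+\tau$ on $Q$.

Define $\hat e$ from $\hat u$ in the same way as $e$ is defined from $u$. Since $r^2\theta\le C$, we have $|\hat e-e|\le C(a_Q+\tau)$ on $Q$. With $v_Q$ as in Theorem 6, the estimator

$$\int\hat e\,d\sigma+\sum_{Q\in\mathcal P}\sigma(Q)\,(e-\hat e)(v_Q)$$

has mean $\mu(K)$. By Lemma 5, its variance is at most $C|\mathcal P|\tau^2\le C\tau^{(m+3)/(m+1)}$.

Take $\tau=c(\beta\varepsilon^2)^{(m+1)/(m+3)}$, compute each $e(v_Q)$ to within $\varepsilon/4$, and apply Chebyshev's inequality. □

Let $f^*$ be the optimal value of (1). We call $\hat x\in X$ an *$\varepsilon$-solution* of (1) if $f(\hat x)\le f^*+\varepsilon$ and $\varphi(\hat x)\ge p-\varepsilon$.

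**Corollary 11.** *Assume (A1) and (A2). Let $f:X\to[0,1]$ be continuous and convex, let $p\ge2/3$, and suppose that (1) is feasible. For $0<\varepsilon\le1/100$, an $\varepsilon$-solution can be found with probability at least $2/3$ using*

$$C\big(n\log(1/\varepsilon)\big)^{C_0}\,\varepsilon^{-\frac{2(m-1)}{m+3}}$$

*sign queries.*

*Proof.* For $b>\min_Xf$, and also for $b=1$, the set $X_b:=\{x\in X:f(x)\le b\}$ is a convex body. We test $b$ as follows.

1. Run the algorithm of Theorem 9 on $X_b$ with accuracy $\varepsilon/3$, obtaining $x_b$.
2. Estimate $\varphi(x_b)$ to within $0.03$ by Monte Carlo. Reject $b$ if the estimate is below $0.63$.
3. Estimate $\varphi(x_b)$ to within $\varepsilon/3$ by Proposition 10. Accept $b$ if and only if the estimate is at least $p-2\varepsilon/3$.

Give each step failure probability $1/(C_0\log(1/\varepsilon))$, and stop it if it exceeds its budget. If no step fails, then every tested $b\ge f^*$ is accepted, and every accepted $b$ has $\varphi(x_b)\ge p-\varepsilon$.

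Test $b=1$, and then bisect $[\min_Xf,1]$ until the interval has length at most $\varepsilon$. Its lower endpoint is at most $f^*$ and its upper endpoint $b$ is accepted. Hence $x_b$ is an $\varepsilon$-solution. □

## 5 Optimality of the exponents: hidden cuts

We now allow first-order queries anywhere in $\mathbb R^n\times\mathbb R^m$. An algorithm must succeed with probability at least $2/3$ for every $g$ satisfying (A2) and (A3), whichever subgradients are returned. Its cost is its worst-case number of queries. The proof hides small caps on a ball, a standard device in lower bounds for convex sets and functions (compare [9, 10]).

**Theorem 12.** *Let $X\subset\mathbb R^n$ be any convex body, $n\ge1$, and let $\mu$ satisfy (A1). For all sufficiently small $\varepsilon$ the following hold.*

*a) Solving (2) to accuracy $\varepsilon$ costs at least $c\,\varepsilon^{-(m-1)/(m+1)}$.*

*b) Solving (2) to accuracy $\varepsilon$ deterministically costs at least $c\,\varepsilon^{-(m-1)/2}$.*

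*c) Estimating $\varphi(x)$ to within $\varepsilon$, at a given point with $\varphi(x)\ge2/3$, costs at least $c\,\varepsilon^{-2(m-1)/(m+3)}$. For every $p\in[2/3,1)$, the same bound holds for finding an $\varepsilon$-solution of a feasible problem (1) with affine $f:X\to[0,1]$, with constants depending also on $p$.*

*Proof.* Take $p=2/3$ unless it is prescribed. Choose $R_0$ with $\mu(R_0\mathbb B)=(1+p)/2$, and an affine function $\ell$ with $\ell(X)=[0,1]$.

For small $\alpha>0$, choose $M\asymp\alpha^{1-m}$ unit vectors $v_j$ such that the open cones

$$\mathcal C_j:=\{z:\langle v_j,z\rangle>\|z\|\cos\alpha\}$$

are disjoint and contained in $\{z_1<0\}$. Put $b:=R_0(1/\cos\alpha-1)$ and

$$g_0(x,z):=\|z\|-R_0+b\operatorname{dist}(\ell(x),[0,1]),\qquad g_j^\lambda(x,z):=\frac{\langle v_j,z\rangle}{\cos\alpha}-R_0-b\lambda(x),$$

where $\lambda$ is one of the functions $\ell$, $1-\ell$ or $0$. All these functions are convex, and they are negative on $X\times\{0\}$.

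Outside $\mathcal C_j$ we have $g_j^\lambda\le g_0$. For a maximum of $g_0$ and some of the cuts $g_j^\lambda$, we let the oracle answer as for $g_0$ whenever $g_0$ attains the maximum. A query can then reveal the $j$-th cut only if its $z$-component lies in $\mathcal C_j$.

For $x\in X$, the inequality $g_j^\lambda\le0$ removes from $R_0\mathbb B$ a cap contained in $\mathcal C_j$, of height $(1-\lambda(x))R_0(1-\cos\alpha)$. This cap is empty if $\lambda(x)=1$. If $\lambda(x)\le1/2$, its measure is of order $\alpha^{m+1}$, by Proposition 1 b).

*Proof of a).* Let $g=\max\{g_0,g_j^\lambda\}$, with $j$ and $\lambda\in\{\ell,1-\ell\}$ independent and uniform. Then $\varphi^*=\mu(R_0\mathbb B)\ge2/3$.

Fix the random seed of an algorithm that makes at most $M/10$ queries, and let $\hat x$ be its output on $g_0$. With probability at least $9/10$, that run does not visit $\mathcal C_j$, so the output on $g$ is also $\hat x$. Independently, $\lambda(\hat x)\le1/2$ with probability at least $1/2$.

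The error is therefore at least $c\alpha^{m+1}$ with probability at least $9/20>1/3$. Averaging over the seed and choosing $\alpha=C\varepsilon^{1/(m+1)}$ proves a).

*Proof of b).* Run a deterministic algorithm with at most $M/2$ queries on $g_0$, and let $\hat x$ be its output. Choose $\lambda\in\{\ell,1-\ell\}$ with $\lambda(\hat x)\le1/2$, and add the cuts $g_j^\lambda$ of all unvisited cones.

The run and the optimal value are unchanged, but the error is now at least $cM\alpha^{m+1}\ge c\alpha^2$. Choose $\alpha=C\sqrt\varepsilon$.

*Proof of c).* Replace $g_0$ by $\max\{g_0,\;z_1-\frac14-R_0\ell(x)\}$, and add each cut $g_j^0$ independently with probability $1/2$. Then, on $X$,

$$\varphi(x)=F(\ell(x))-W,\qquad F(s):=\mu\big(R_0\mathbb B\cap\{z_1\le\tfrac14+R_0s\}\big),$$

where $W\le C\alpha^2$ is the total measure of the selected caps. The function $F$ is known, nondecreasing and $C$-Lipschitz, with $F(0)<3/5$ and $F(1)=(1+p)/2$.

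For small $\alpha$, a point with $\ell(x)=1$ has $\varphi(x)\ge p$, and estimating its value amounts to estimating $W$. Likewise, with $f=\ell$, problem (1) is feasible and $F(f^*)=p+W$. Any $\varepsilon$-solution therefore satisfies $|F(\ell(\hat x))-p-W|\le C\varepsilon$. In both tasks the algorithm must determine $W$ to within $C\varepsilon$.

Suppose it makes at most $M/2$ queries, and tell it whether the cut is present in each cone that it visits. At least $M/2$ independent fair choices remain, each contributing at least $c\alpha^{m+1}$ to $W$ if selected.

By Erdős's inequality [20], a sum of $k$ independent fair $\{0,1\}$ variables with weights at least $a>0$ lies in a given open interval of length $a$ with probability at most $k^{-1/2}$. For small $\alpha$, the conditional probability that $W$ lies in a given interval of length

$$c\sqrt M\,\alpha^{m+1}\asymp\alpha^{(m+3)/2}$$

is thus at most $1/2$. Choosing $\alpha=C\varepsilon^{2/(m+3)}$ proves c). □

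**Remark 1.** The exponent in Theorem 12 a) tends to $1$ as $m\to\infty$. Hence the exponent $1$ in the second bound of Theorem 9 cannot be replaced by a smaller one valid for all $m$, whatever dependence on the dimensions is allowed.

**Remark 2.** The constant $C$ in the first bound of Theorem 9 is at least exponential in $m$ in our proof, and we have not optimized the polynomial and logarithmic factors. Proposition 3 also fails for general log-concave laws. Under a uniform law, a small body can be translated without changing its probability, so $\ddot\Phi=0$ while $\dot\rho\ne0$. We leave open whether the exponent $(m-1)/(m+1)$ can be attained for every log-concave law.
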